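\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\med}{\operatorname{med}}

\begin{document}
\title{Adaptive Density Estimation on the Circle\\ from the Fewest Trigonometric Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a density on the circle from $N$ empirical trigonometric moments of a sample of size $n$. The frequencies are drawn at random before the data are seen, and the estimator is obtained by repeated thresholding in a frame of Mexican needlets. Over Besov balls $\B^r_{m,t}$ of bounded densities with $m\le2$ and $r>2/m-1$, its $L^2$-risk is $O(n^{-2r/(2r+1)}+N^{-2r})$, adaptively and with no logarithmic factor. For $r>1/2$ we prove that no choice of $N$ frequencies does better. Thus order $n^{1/(2r+1)}$ moments are necessary and sufficient for the minimax rate. For $1\le m<2$ and $r>1/m$, this number is not enough with any non-random set of frequencies, and a frequency cut-off needs polynomially more.

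\medskip\noindent\textit{AMS Subject Classification - primary: 62G07; secondary: 62G20, 62H11, 65T60.}
\end{abstract}

\section{Introduction}
The aim of this work is to determine how many trigonometric moments of a circular sample are needed to estimate its density $F$ at the minimax rate, and to attain that rate adaptively by thresholding. Circular data are angles $X_1,\dots,X_n$, regarded as points of the unit circle $\mathbb S^1$. Their basic summaries (see \cite{fisher}) are the empirical trigonometric moments
\[
\widehat a_k=\frac1n\sum_{i=1}^n e^{-\ii kX_i},\qquad k\in\mathbb Z .
\]

\subsection{Overview}
Wavelet thresholding estimates a density in a Besov ball $\B^r_{m,t}$ at the minimax rate up to a logarithm, without knowledge of the smoothness $r$ \cite{djkp}. The case of interest is $m<2$, where the ball contains spatially inhomogeneous functions and linear estimators are suboptimal. The method was extended to directional data in \cite{bkmp} by means of needlets. Durastanti \cite{dur} used instead the nearly-tight frames of Mexican needlets of \cite{gm}. The main theorem of \cite{dur} states that, for $1\le m=t<2$ and $r>1/m$,
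\begin{equation}\label{old}
\sup_{F\in\B^r_{m,t}}\E\|\widehat F-F\|_2^2\le C\log n\Big(\frac n{\log n}\Big)^{-\frac{2r}{2r+1}} .
\end{equation}
The needlets are truncated there at the frequency $K_n=\sqrt{n/\log n}$, so that $\widehat F$ is a function of $\widehat a_1,\dots,\widehat a_{K_n}$.

When the whole sample is available, model selection is known to attain the rate $n^{-2r/(2r+1)}$ adaptively \cite{bm}; see \cite{birge,sart} for results that also cover unbounded densities. Removing the logarithms from \eqref{old} would therefore not be new in itself. We remove them while reducing the number of moments to the smallest possible order.

\subsection{Motivations and comparisons with earlier results}
For $m\ge2$, the first $n^{1/(2r+1)}$ moments give an optimal linear estimator. For $m<2$, narrow peaks carry relevant energy at much higher frequencies, and thresholding estimators compute every coefficient up to those frequencies. Compressed sensing suggests that a thin set of frequencies could suffice. Results of this kind are known for the recovery of a function from its Fourier coefficients, with logarithmic losses \cite{kw,abk}. The closest is due to Siegel \cite{siegel}, who determined, up to logarithms, the worst-case error of noiseless recovery on Besov balls. He also showed that for $m=1$ a fixed set of $N$ frequencies cannot attain the $L^2$-error $N^{-r}$ of general linear measurements. Empirical moments at random frequencies are used in \cite{gbkt} for parametric learning tasks. To our knowledge, the exact nonparametric rate attainable from $N$ moments has not been determined before.

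Our estimator combines known devices. Fresh random frequencies, medians and thresholding of the current residual are used in sparse Fourier algorithms, see \cite{ik} and especially \cite{nsw}. The threshold is selected by a penalty of the Birg\'e--Massart type \cite{bm}, and the dual frame comes from the construction of Frazier and Jawerth \cite{fj}. The logarithm usually paid for the number of iterations is avoided here because a Besov function has few large coefficients: the early iterations need few frequencies, and the total is a convergent series.

The lower bounds have a difficulty that is absent in the noiseless problem. Empirical moments are exact real numbers, whose joint law also depends on the Fourier coefficients that are not sampled. We control this by a central limit theorem in total variation, which is uniform over all sets of at most $\sqrt{n/\log n}$ frequencies.

\subsection{Statement of the main result}
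For every $N\le n$ we construct a random set of at most $N$ frequencies and an estimator $\widehat F$ that uses only the corresponding moments. Theorem \ref{main} shows that
\begin{equation}\label{new}
\sup_{F\in\B^r_{m,t}}\E\|\widehat F-F\|_2^2\le C\big(n^{-\frac{2r}{2r+1}}+N^{-2r}\big)
\end{equation}
simultaneously for all $0<m\le2$, $0<t\le\infty$ and $r>2/m-1$. The expectation is over the sample and the frequencies. This range contains that of \eqref{old}. With the same number $N=K_n$ of moments as in \cite{dur}, the right side of \eqref{new} is of order $n^{-2r/(2r+1)}$ on all the balls considered there.

Theorem \ref{lower} gives the converse. In the range of \eqref{old} and for $N\le K_n$, the maximal risk of every estimator based on $N$ moments is at least of order $n^{-2r/(2r+1)}$ plus the following term.
\begin{center}
\begin{tabular}{l|l}
frequencies & additional term\\\hline
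$1,\dots,N$ & $N^{-2r+2/m-1}$\\
any non-random set & $N^{-2r}(\log N)^{(2/m-1)/9}$\\
any random set & $N^{-2r}$, attained by \eqref{new}
\end{tabular}
\end{center}

\subsection{Plan of the paper}
Section \ref{frames} introduces the frame and the Besov balls. Section \ref{procedure} defines the estimator and states Theorems \ref{main} and \ref{lower}, which are proved in Sections \ref{proofmain} and \ref{prooflower}. The auxiliary results are collected in Section \ref{aux}.

\section{Mexican needlet frames on the circle}\label{frames}
\subsection{Harmonic analysis and circular Mexican needlets}
Densities, integrals and $L^p$-norms on $\mathbb S^1$ refer to the measure $d\theta/2\pi$, and $a_k=\int Fe^{-\ii k\theta}$. Fix $s\in\mathbb N$ and let $w_s(x)=x^se^{-x}$. Fix also an even $C^\infty$ function $b$, with $0\le b\le1$, supported in $\{1/2\le|x|\le2\}$ and such that $\sum_{j\ge0}b(2^{-j}x)=1$ for $|x|\ge1$. Put
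\[
F_j=\sum_kb(2^{-j}k)a_ke^{\ii k\theta},\qquad j\ge0,
\]
so that $F=1+\sum_jF_j$ for every density $F\in L^2$.

Let $Q_j=2^{j+3}$ and $x_{jq}=2\pi q/Q_j$ for $1\le q\le Q_j$. The truncated Mexican needlets and their duals are the real functions
\[
\psi_{jq}(\theta)=Q_j^{-1/2}\sum_{|k|\le2^{j+1}}w_s(4^{-j}k^2)e^{\ii k(\theta-x_{jq})},\qquad
\varphi_{jq}(\theta)=Q_j^{-1/2}\sum_k\mu_j(k)e^{\ii k(\theta-x_{jq})},
\]
where $\mu_j(k)=b(2^{-j}k)/w_s(4^{-j}k^2)$ and $\mu_j(0)=0$. The numbers $\mu_j(k)$ are uniformly bounded. Define $\beta_j,\widehat\beta_j\in\R^{Q_j}$ by
\[
\beta_{jq}=\int F\varphi_{jq},\qquad \widehat\beta_{jq}=\frac1n\sum_{i=1}^n\varphi_{jq}(X_i).
\]
Let $I_j=\{-Q_j/2+1,\dots,Q_j/2\}$, and let $(Wy)_k=Q_j^{-1/2}\sum_qy_qe^{-\ii kx_{jq}}$, $k\in I_j$, be the unitary discrete Fourier transform. Then
\begin{equation}\label{dft}
(W\beta_j)_k=\mu_j(k)a_k,\qquad (W\widehat\beta_j)_k=\mu_j(k)\widehat a_k .
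\end{equation}
By Lemma \ref{atoms},
\begin{equation}\label{frame}
F_j=\sum_q\beta_{jq}\psi_{jq},\qquad \Big\|\sum_{j,q}y_{jq}\psi_{jq}\Big\|_2^2\le C\sum_{j,q}y_{jq}^2 .
\end{equation}
The use of the duals thus removes the reconstruction error of a nearly-tight frame.

\subsection{Besov spaces on the circle}
Throughout, $r>0$, $0<m\le2$, $0<t\le\infty$, $R>0$, $L>1$, and
\[
\gamma=\frac2m-1 .
\]
Let $|F|_{r,m,t}$ be the $\ell^t$-norm of $(2^{jr}\|F_j\|_m)_{j\ge0}$. The ball $\B=\B^r_{m,t}(R,L)$ consists of the densities with $|F|_{r,m,t}\le R$ and $F\le L$. If $r>1/m$, the second condition follows from the first for $L$ large enough. The letters $C,c$ denote positive constants that depend at most on $r,m,t,R,L,s,b$ and may change from line to line.

For a vector $y$, we write $\|y\|$ for its Euclidean norm, $\|y\|_m$ for its $\ell^m$-norm and $|y|_0$ for the number of its nonzero entries. We denote by $\|y\|_{(p)}$ the Euclidean norm of its $p$ largest entries in absolute value, and by $\sigma_p(y)$ that of the remaining ones. The $(p+1)$-th largest entry is at most $(p+1)^{-1/m}\|y\|_m$, so $\sigma_p(y)^2\le(p+1)^{-\gamma}\|y\|_m^2$. Lemma \ref{atoms} then gives, for $F\in\B$,
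\begin{equation}\label{stechkin}
\sigma_p(\beta_j)^2\le C(p+1)^{-\gamma}Q_j^{\gamma-2r},\qquad p\ge0 .
\end{equation}

\section{The density estimation procedure}\label{procedure}
Let $X_1,\dots,X_n$ be independent with density $F$. An \emph{$N$-moment estimator} uses a random seed, independent of the sample, to choose a set $\Omega$ of at most $N$ positive integers. It then returns a measurable function of the seed and of $(\widehat a_k)_{k\in\Omega}$.

\paragraph{The frequencies.} Let $J\ge1$ be an integer, fixed below. Each level $j\le2J$ is processed in rounds. A level $j\le J$ has a single round, with parameters $h=H=1$ and $S=M=Q_j$. A level $J<j\le2J$ has the rounds $l=J^2,J^2-1,\dots,1$, in this order, with parameters
\[
h=l+j-J,\qquad H=8h+1,\qquad S=\lceil2^Jh^{-4}\rceil,\qquad M=\min(Q_j,1280\,S).
\]
In each round we draw $H$ uniformly distributed subsets $\Lambda_1,\dots,\Lambda_H$ of $I_j$ of cardinality $M$. All the draws are independent. The set $\Omega$ consists of $1,\dots,2^{J+1}$ and of the absolute values of the nonzero integers drawn at the levels $j>J$. At those levels, fewer than $h$ rounds share a given value of $h$, so
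\[
|\Omega|\le2^{J+1}+\sum_{h=2}^{2J^2}h\,(8h+1)\,1280\,(2^Jh^{-4}+1)\le C_*2^J
\]
for an absolute constant $C_*\ge1280$. We take the largest $J$ with $C_*2^J\le N$. If $N<2C_*$ we simply set $\widehat F=1$. Note that, for $N\le n$, every round satisfies
\begin{equation}\label{sizes}
S\le M\le n,\qquad Q_j\le n^2,\qquad Q_j/S\le8h^42^h .
\end{equation}

\paragraph{The thresholding.} For $\Lambda\subset I_j$ of cardinality $M$ and $y\in\R^{Q_j}$, let
\[
(\Pi_\Lambda y)_q=\frac{\sqrt{Q_j}}M\operatorname{Re}\sum_{k\in\Lambda}(Wy)_ke^{\ii kx_{jq}} .
\]
This is the identity when $\Lambda=I_j$. By \eqref{dft}, for each of the sets drawn above, $\Pi_\Lambda\widehat\beta_j$ is a function of $(\widehat a_k)_{k\in\Omega}$.

At level $j$ we start from $z=0$. Each round forms the coordinatewise median
\[
U=z+\med_{\nu\le H}\,\Pi_{\Lambda_\nu}(\widehat\beta_j-z)
\]
and replaces $z$ by a minimizer $z^+$ of $\|U-y\|^2+\pen(|y|_0)$ over $|y|_0\le S$. Here
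\[
\pen(p)=8\kappa LHh^4\frac{Q_j}{Mn}\lambda(p),\qquad \lambda(p)=p\log^2\frac{e^2Q_j}p,\qquad\lambda(0)=0,
\]
and $\kappa=\kappa(s,b)$ is the constant of Lemma \ref{noise}. The function $\lambda$ is increasing on $[0,Q_j]$. The vector $z^+$ is found by keeping the largest entries of $U$, so this is hard thresholding at a data-driven level. If $z_j$ is the vector obtained after the last round, the estimator is
\begin{equation}\label{estimator}
\widehat F=1+\sum_{j=0}^{2J}\sum_{q=1}^{Q_j}z_{jq}\psi_{jq}.
\end{equation}
It does not depend on $r,m,t,R$. As in \cite{dur}, the threshold uses a bound on $\|F\|_\infty$.

\begin{theorem}\label{main}
Let $r>2/m-1$. For all $1\le N\le n$, the $N$-moment estimator \eqref{estimator} satisfies
\[
\sup_{F\in\B}\E\|\widehat F-F\|_2^2\le C\big(n^{-\frac{2r}{2r+1}}+N^{-2r}\big).
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $r>1/2$ and $n\ge2$. Let $\widetilde F$ be any $N$-moment estimator, with frequency set $\Omega$, and put $\mathcal R=\sup_{F\in\B}\E\|\widetilde F-F\|_2^2$.
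\begin{enumerate}
\item[(i)] We have $\mathcal R\ge c\,(n^{-2r/(2r+1)}+N^{-2r})$.
\item[(ii)] If $r>1/m$, $N\le\sqrt{n/\log n}$ and $\Omega=\{1,\dots,N\}$, then $\mathcal R\ge cN^{\gamma-2r}$.
\item[(iii)] If $1\le m<2$, $N\le\sqrt{n/\log n}$ and $\Omega$ is not random, then $\mathcal R\ge cN^{-2r}(\log N)^{\gamma/9}$.
\item[(iv)] If $r<2/m-1$, there is $\delta=\delta(r,m)>0$ such that $\mathcal R\ge cn^{-2r/(2r+1)+\delta}$ whenever $N\le n^{1/(2r+1)+\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), an estimator with cut-off $\sqrt{n/\log n}$ has maximal risk at least $c(n/\log n)^{-(r-\gamma/2)}$. Hence \eqref{old} cannot hold with that cut-off when $r-\gamma/2<2r/(2r+1)$, for example when $m=1$ and $1<r\le6/5$. Theorem \ref{main} covers these cases with no more moments. No result of \cite{dur} is used in our proofs.
\end{remark}

\begin{remark}
Part (iv) shows that, for $r>1/2$, the condition of Theorem \ref{main} is sharp except possibly for its endpoint. We do not determine the exact power of the logarithm in (iii), and we prove no lower bound for $r\le1/2$.
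\end{remark}

\section{Proof of Theorem \ref{main}}\label{proofmain}
If $N<2C_*$, the claim follows from $\|F-1\|_2^2\le L$. We therefore assume $N\ge2C_*$, so that $2^J\asymp N$.

\subsection{The error due to the missing frequencies}
Subsampling the frequencies perturbs $U$ in proportion to the current error. We first show that each round halves this contribution. Put $\varrho_n=n^{-1}\exp(C\sqrt{\log n})$, with $C$ large enough.

\begin{proposition}\label{round}
If $F\le L$, every round at level $j$ satisfies
\[
\E\|z^+-\beta_j\|^2\le\tfrac12\E\|z-\beta_j\|^2+4\min_{0\le p\le S}\{\sigma_p(\beta_j)^2+\pen(p)\}+CH\varrho_n .
\]
The first term on the right can be omitted when $M=Q_j$.
\end{proposition}
\begin{proof}
Let $\xi=\widehat\beta_j-\beta_j$ and $y=\beta_j-z$. Then
\[
U-\beta_j=\med_\nu\{(\Pi_{\Lambda_\nu}y-y)+\Pi_{\Lambda_\nu}\xi\}.
\]
With $A_q=\med_\nu|(\Pi_{\Lambda_\nu}y-y)_q|$, it follows that $|U_q-\beta_{jq}|\le A_q+\max_\nu|(\Pi_{\Lambda_\nu}\xi)_q|$. Let $\Xi_\Lambda$ be as in Lemma \ref{noise}. For all $p\le S$,
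\[
\|U-\beta_j\|_{(p)}^2\le2\|A\|_{(S)}^2+2\sum_\nu\|\Pi_{\Lambda_\nu}\xi\|_{(p)}^2\le\tfrac14\pen(p)+\Theta,
\qquad \Theta=2\|A\|_{(S)}^2+2\sum_\nu\Xi_{\Lambda_\nu}.
\]
By Lemma \ref{threshold}, it remains to bound $16\,\E\Theta$. The sets $\Lambda_\nu$ are independent of the sample and of $z$. Lemma \ref{noise} gives $\E\Xi_{\Lambda_\nu}\le C\varrho_n$. If $M=Q_j$, then $A=0$. Otherwise Lemma \ref{median}, applied conditionally on $z$, gives
\[
32\,\E\|A\|_{(S)}^2\le640\,\frac SM\,\E\|y\|^2=\tfrac12\E\|y\|^2 .\qedhere
\]
\end{proof}

\subsection{Adaptivity of $\widehat F$ for the $L^2$-risk}
\begin{proof}[Proof of Theorem \ref{main}]
Let $F\in\B$, and put
\[
D=\min\{2^J,n^{1/(2r+1)}\},\qquad \mathcal E=D^{-2r},\qquad x=Q_j/D .
\]
We have to bound the risk by $C\mathcal E$. Since $1/n\le\mathcal E/D$ and $Q_j/M\le h^4(1+x)$, every round satisfies
\[
\pen(p)\le Ch^9(1+x)\,\mathcal E\,\lambda(p)/D .
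\]
We now choose $p$ in Proposition \ref{round}. If $x\le1$, then $j\le J$, and $p=Q_j$ gives $\sigma_p(\beta_j)=0$ and $\pen(p)\le C\mathcal Ex$.

Suppose $x>1$. Since $r>\gamma$, we can fix $\epsilon>0$ with $(2+\epsilon)\gamma<2r$. Take $p=\lfloor Dx^{-1-\epsilon}h^{-4}\rfloor$, which is at most $S$. By \eqref{stechkin} and the monotonicity of $\lambda$,
\[
\sigma_p(\beta_j)^2\le Ch^{4\gamma}\mathcal Ex^{(2+\epsilon)\gamma-2r},\qquad
\pen(p)\le Ch^5\mathcal Ex^{-\epsilon}\log^2(e^2x^{2+\epsilon}h^4).
\]
Hence there are $a\ge1$ and $c>0$ such that, in all cases,
\begin{equation}\label{oracle}
\min_{0\le p\le S}\{\sigma_p(\beta_j)^2+\pen(p)\}\le Ch^a\mathcal E\min(x,1/x)^c .
\end{equation}

For $j\le J$, Proposition \ref{round} and \eqref{oracle} give $\E\|z_j-\beta_j\|^2\le C\mathcal E\min(x,1/x)^c+C\varrho_n$. As $x$ doubles with $j$, the sum over these levels is at most $C\mathcal E+CJ\varrho_n$.

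For $J<j\le2J$ we have $x\ge2^{j-J}$. Let $E_l$ be the expected squared error after round $l$. Then $E_{J^2+1}:=\|\beta_j\|^2\le C$, and
\[
E_l\le\tfrac12E_{l+1}+C(l+j-J)^a\big(\mathcal E2^{-c(j-J)}+\varrho_n\big).
\]
Since $\sum_{l\ge1}2^{-l}(l+j-J)^a\le C(j-J)^a$, iteration yields
\[
\E\|z_j-\beta_j\|^2=E_1\le C(j-J)^a\big(\mathcal E2^{-c(j-J)}+\varrho_n\big)+C2^{-J^2}.
\]

Finally, \eqref{stechkin} with $p=0$ and $\gamma<r$ gives $\sum_{j>2J}\|\beta_j\|^2\le C2^{-2rJ}\le C\mathcal E$. Adding the three parts and using \eqref{frame},
\[
\E\|\widehat F-F\|_2^2\le C\big(\mathcal E+J^{a+1}\varrho_n+J2^{-J^2}\big).
\]
Since $J\le\log_2n$, the second term is at most $Cn^{-2r/(2r+1)}\le C\mathcal E$. The third is at most $C2^{-2rJ}\le C\mathcal E$.
\end{proof}

\begin{remark}
If the exact coefficients $a_k$ are given, the same proof with $\xi=0$ and $\pen=0$ bounds the mean squared error by $CN^{-2r}$. For $r>2/m-1$, randomization thus removes the logarithmic losses of noiseless Fourier recovery as well.
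\end{remark}

\section{Proof of Theorem \ref{lower}}\label{prooflower}
\subsection{Normal approximation of the moments}
Let $\Omega$ be a set of $N$ positive integers, let $d=2N$, and put
\[
\Phi(\theta)=\sqrt2\,(\cos k\theta,\sin k\theta)_{k\in\Omega}\in\R^d .
\]
The coordinates of $\Phi$ are orthonormal and centred, and $\|\Phi(\theta)\|^2=d$. In the basis of exponentials, the matrix $\int\Phi\Phi^{\top}g$ has as entries the Fourier coefficients of $g$ at $k-k'$, for $k,k'\in\pm\Omega$. Its Hilbert--Schmidt norm is therefore at most $\sqrt d\,\|g\|_2$.

Let $\Sigma_G$ be the covariance of $\Phi(X)$ when $X$ has density $G$, and suppose that $\eta=\sqrt d\,\|G-1\|_2\le1/4$. Bessel's inequality gives $\|\int\Phi G\|\le\eta$. Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we obtain
\begin{equation}\label{cov}
\|\Sigma_G-I\|_{\rm HS}\le2\eta,\qquad d-\eta^2\le\operatorname{tr}\Sigma_G\le d,\qquad-5\eta^2\le\log\det\Sigma_G\le0 .
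\end{equation}

\begin{theorem}\label{clt}
Let $n\ge2$, $N\le\sqrt{n/\log n}$ and $|F-1|\le1/2$. Put $\bar\Phi=\Phi-\int\Phi F$ and $T=\sum_{i\le n}\bar\Phi(X_i)$. Then, with an absolute constant $C$,
\[
d_{\rm TV}\big(T,\mathcal N(0,nI)\big)\le C\big(\sqrt N\,\|F-1\|_2+(\log n)^{-1/8}\big).
\]
\end{theorem}
\begin{proof}
We use exponential tilting, as in the saddlepoint method \cite{daniels}. Put $\epsilon=\sqrt d\,\|F-1\|_2+(\log n)^{-1/8}$. We may assume that $\epsilon$ is smaller than any given absolute constant. Note that $d^2/n\le4\epsilon^8$.

To $y\in\R^d$ associate $\vartheta=\Sigma_F^{-1}y/n$ and the function $P=\langle\vartheta,\bar\Phi\rangle$. Consider the symmetric convex set
\[
\mathcal C=\{y:\|P\|_4\le\epsilon^{-1}\sqrt{d/n}\}.
\]
For $y=T$ and fixed $\theta$, the value $P(\theta)$ is an average of $n$ independent centred variables, whose variances and absolute values are at most $Cd$. Hence $\E\|P\|_4^4\le Cd^2/n^2$, and $\Pb(T\notin\mathcal C)\le C\epsilon^4$.

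Fix $y\in\mathcal C$. Since $\|\vartheta\|\le\|P\|_2\le\|P\|_4$, we have $\|P\|_\infty\le2\sqrt d\,\|P\|_2\le4\epsilon^3$. Let $Z=\int Fe^P$ and $G=Fe^P/Z$. As $\int PF=0$, we have $1\le Z\le1+C\|P\|_2^2$. Therefore $1/4\le G\le2$ and $\sqrt d\,\|G-1\|_2\le C\epsilon$.

Let $\mathcal G$ be the event of Lemma \ref{density}. Let $p_F$ and $p_G$ be the continuous densities of the measure $\Pb(\mathcal G,\,T\in\cdot\,)$ when the sample is drawn from $F$ and from $G$, with the same function $\bar\Phi$ in both cases. That lemma gives
\[
p_F(y)=Z^ne^{-\langle\vartheta,y\rangle}p_G(y)\le(1+C\epsilon)(2\pi n)^{-d/2}Z^ne^{-\langle\vartheta,y\rangle}.
\]
By Taylor's formula,
\[
n\log Z\le n(Z-1)\le\tfrac n2\vartheta^{\top}\Sigma_F\vartheta+\Psi(y)+Cn\|P\|_4^4,\qquad\Psi(y)=\frac n6\int P^3F,
\]
and $n\|P\|_4^4\le4\epsilon^4$. Let $g$ be the density of $\mathcal N(0,n\Sigma_F)$. Since $\det\Sigma_F\le1$, we conclude that
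\[
p_F\le(1+C\epsilon)\,e^{\Psi}g\qquad\text{on }\mathcal C .
\]

The function $\Psi$ is odd, and on $\mathcal C$
\[
\|\nabla\Psi\|=\tfrac12\Big\|\Sigma_F^{-1}\int\bar\Phi P^2F\Big\|\le C\|P\|_4^2\le C\epsilon^2/\sqrt n .
\]
Extend $\Psi$ from $\mathcal C$ to $\R^d$ with the same Lipschitz constant, and let $\widetilde\Psi$ be the odd part of the extension. It agrees with $\Psi$ on $\mathcal C$ and has mean zero under $g$. Jensen's inequality and Gaussian concentration \eqref{gauss} give $\int(e^{\widetilde\Psi}-1)^2g\le\int e^{2\widetilde\Psi}g-1\le C\epsilon^4$. Thus $\int_{\mathcal C}(p_F-g)_+\le C\epsilon$, and
\[
d_{\rm TV}\big(T,\mathcal N(0,n\Sigma_F)\big)\le\Pb(\mathcal G^c)+\Pb(T\notin\mathcal C)+C\epsilon\le C\epsilon .
\]
By \eqref{cov}, the Kullback--Leibler divergence of $\mathcal N(0,n\Sigma_F)$ from $\mathcal N(0,nI)$ is at most $3\epsilon^2$. Pinsker's inequality completes the proof.
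\end{proof}

Consequently, if $F$ and $F'$ both satisfy the assumptions of Theorem \ref{clt}, the laws of $(\widehat a_k)_{k\in\Omega}$ under $F$ and $F'$ are at total variation distance at most
\begin{equation}\label{tv}
\sqrt n\,\Big\|\int\Phi\,(F-F')\Big\|+C\sqrt N\big(\|F-1\|_2+\|F'-1\|_2\big)+C(\log n)^{-1/8}.
\end{equation}

\subsection{The lower bounds for the $L^2$-risk}
\begin{proof}[Proof of Theorem \ref{lower}]
In each case we bound the average risk over a finite family that does not depend on the seed. We may therefore argue for a fixed seed and then integrate.

Let $Q=Q_j$, and let $p\le c_*Q$ be a power of two, with $c_*$ as in Lemma \ref{atoms}. Put
\[
F_v=1+\tau\sum_{l=1}^pv_l\,\varphi_{j,\,lQ/p},\qquad v\in\{-1,1\}^p .
\]
By that lemma, $F_v\in\B$ and $|F_v-1|\le1/2$, provided that
\begin{equation}\label{member}
\tau p^{1/m}Q^{r-\gamma/2}\le c,\qquad\tau Q^{1/2}\le c,
\end{equation}
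and $\|F_v-F_{v'}\|_2\asymp\tau\|v-v'\|$. Assouad's lemma \cite[Theorem 2.12]{tsy} then gives $\mathcal R\ge cp\tau^2$, provided that changing one sign changes the law of the observations by at most $1/2$ in total variation.

Take first $p\asymp Q\asymp n^{1/(2r+1)}$, and let $\tau$ be a small multiple of $n^{-1/2}$. Changing one sign gives a Kullback--Leibler divergence of at most $Cn\tau^2$ between the full samples. This yields the classical bound $\mathcal R\ge cn^{-2r/(2r+1)}$. It implies all four claims for bounded $n$, so we assume from now on that $n$ is large.

For (i)--(iii) we compare $1$ with $1+f$, where $\int f=0$. Suppose that $N\le\sqrt{n/\log n}$, that $\int\Phi f=0$, and that
\begin{equation}\label{small}
|f|_{r,m,t}+\|f\|_\infty+\sqrt N\,\|f\|_2\le c
\end{equation}
with $c$ small enough. Then both densities belong to $\B$, and \eqref{tv} is at most $1/2$. The sum of the two risks is therefore at least $\|f\|_2^2/4$. Below, $c_1$ is a sufficiently small constant.

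(i) If $N>\sqrt{n/\log n}$, then $N^{-2r}\le Cn^{-2r/(2r+1)}$ because $r>1/2$, and we are done. Otherwise choose $1\le k\le2N$ with $\Pb(k\in\Omega)\le1/2$. The function $f=c_1N^{-r}\cos k\theta$ satisfies \eqref{small}, and $\int\Phi f=0$ whenever $k\notin\Omega$.

(ii) Let $j$ be the smallest integer with $2^{j-1}\ge N$, and take $f=c_1Q_j^{\gamma/2-r}\varphi_{j,Q_j}$. Its spectrum avoids $[-N,N]$. By Lemma \ref{atoms} and $r>1/m$, it satisfies \eqref{small}, and $\|f\|_2^2\asymp N^{\gamma-2r}$.

(iii) By (i) we may assume $N\ge64$. Let $g$ and $p$ be given by Lemma \ref{cube} for the set $\{1,\dots,2N\}\setminus\Omega$. H\"older's inequality gives $\|g\|_m\le\|g\|_1^\gamma\|g\|_2^{1-\gamma}\le2^{p/2}(23/24)^{\gamma p}$. Put
\[
f=c_1N^{-r}2^{-p/2}(24/23)^{\gamma p}\operatorname{Re}g .
\]
It has degree at most $2N$, and $\|f_j\|_m\le C\|f\|_m$ by Young's inequality. Hence $|f|_{r,m,t}\le CN^r\|f\|_m\le Cc_1$. Moreover $\|f\|_\infty\le Cc_1N^{-r}\log N$. Since $r>1/2$, condition \eqref{small} holds. Finally,
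\[
\|f\|_2^2=\tfrac12c_1^2N^{-2r}(24/23)^{2\gamma p}\ge cN^{-2r}(\log N)^{\gamma/9},
\]
because $2^p\asymp\log N$ and $2\log_2(24/23)>1/9$.

(iv) Put $D=n^{1/(2r+1)}$ and $\alpha=2-m(r+1)\in(0,2)$. For a small $\epsilon>0$, let $x=n^\epsilon$ and $\delta=\epsilon\alpha/2$. In the family $F_v$ take $Q\asymp xD$ and $\tau^2=c_1xn^{-1-\delta}$, and let $p$ be the largest power of two allowed by the first condition in \eqref{member}. Then
\[
p\asymp Dx^{\alpha-1}n^{m\delta/2},\qquad p\tau^2\asymp D^{-2r}x^\alpha n^{-(1-m/2)\delta}\ge D^{-2r}n^\delta .
\]
If $\epsilon$ is small enough, then $p\to\infty$, while $p/Q$, $\tau^2Q$ and $Np\tau^2$ tend to zero, and $N\le Dn^\delta\le\sqrt{n/\log n}$. The last two facts use $r>1/2$. The Fourier coefficients of $\varphi_{jq}$ are bounded by $CQ^{-1/2}$. So, for a change of one sign, the first term of \eqref{tv} is at most $C\tau\sqrt{nN/Q}\le C\sqrt{c_1}$, and the other terms tend to zero. Assouad's lemma gives the claim.
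\end{proof}

\section{Auxiliary results}\label{aux}
We use the following published results.
\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorems 5.5 and 5.6]{blm}. If $Y$ is a $K$-Lipschitz function of a standard Gaussian vector, then for $x>0$
\begin{equation}\label{gauss}
\E e^{x(Y-\E Y)}\le e^{x^2K^2/2},\qquad\Pb(Y>\E Y+Kx)\le e^{-x^2/2}.
\end{equation}
\item \emph{Talagrand's inequality}, in a form that follows from \cite[Theorem 12.5]{blm}. Let $Y$ be the supremum of $|n^{-1}\sum_i(f(X_i)-\E f(X_i))|$ over a countable class with $\operatorname{Var}f(X_1)\le\sigma^2$ and $\|f\|_\infty\le K$. Then $\Pb(Y>2\E Y+\sigma\sqrt{2x/n}+CKx/n)\le e^{-x}$.
\item \emph{The matrix Chernoff bound} \cite[Theorem 1.1]{tropp}. Let $\Gamma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $K$, with $\E\Gamma\ge xI$. Then $\Pb(\lambda_{\min}(\Gamma)<x/2)\le de^{-x/(8K)}$.
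\item \emph{The sharp Hausdorff--Young inequality} \cite{beckner}. For $p\ge2$, $p'=p/(p-1)$ and $\widehat f(u)=\int_{\R^d}f(y)e^{\ii\langle u,y\rangle}dy$,
\begin{equation}\label{hy}
(2\pi)^{-d}\int_{\R^d}|\widehat f|^p\le\Big(\frac{(p')^{p-1}}p\Big)^{d/2}\|f\|_{p'}^p\le(e/p)^{d/2}\|f\|_1^{p-1}\|f\|_\infty .
\end{equation}
\item \emph{B\'ezout's theorem}. A square system of polynomial equations has at most as many nonsingular solutions as the product of its degrees.
\end{itemize}

\subsection{Properties and inequalities for Mexican needlets}
\begin{lemma}\label{atoms}
The relations \eqref{frame} hold, and $\|\beta_j\|_m^2\le CQ_j^{\gamma-2r}$ for $F\in\B$. Every $f=\sum_qy_q\varphi_{jq}$ satisfies
\[
|f|_{r,m,t}\le CQ_j^{r-\gamma/2}\|y\|_m,\qquad\|f\|_\infty\le CQ_j^{1/2}\|y\|_\infty,\qquad\|f\|_2\le C\|y\| .
\]
There is $c_*\in(0,1)$ such that $\|f\|_2\ge c\|y\|$ whenever $y$ is supported on the multiples of $Q_j/p$, for a power of two $p\le\max(1,c_*Q_j)$.
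\end{lemma}
\begin{proof}
Write $Q=Q_j$. The $k$-th Fourier coefficient of $\sum_qy_q\psi_{jq}$ is $w_s(4^{-j}k^2)(Wy)_k$ for $|k|\le2^{j+1}$, and zero otherwise. With \eqref{dft}, this gives the identity in \eqref{frame}. The inequality follows from the Cauchy--Schwarz inequality in $j$, since $\sup_k\sum_jw_s(4^{-j}k^2)^2<\infty$ and $W$ is unitary.

Similarly, $\|f\|_2^2=\sum_k\mu_j(k)^2|(Wy)_k|^2\le C\|y\|^2$. Under the support condition, $Wy$ is $p$-periodic, and the sum of $|(Wy)_k|^2$ over a period is $p\|y\|^2/Q$. Since $b(1)=1$, we have $\mu_j\ge c$ on an interval of at least $\max(1,c_*Q)$ integers around $2^j$. This interval contains at least $c_*Q/(2p)$ disjoint periods, which proves the lower bound.

The function $\varphi_{jq}$ and its nonzero blocks $(\varphi_{jq})_{j'}$, $|j'-j|\le1$, have multipliers $\omega(2^{-j}k)$, where $\omega$ is one of four fixed smooth compactly supported functions. By Poisson summation they are bounded by $CQ^{1/2}\omega_q(\theta)^{1/\min(m,1)}$, where $\omega_q(\theta)=(1+Q\operatorname{dist}(\theta,x_{jq}))^{-2}$. We have $\sum_q\omega_q\le C$ and $\int\omega_q\le C/Q$. This gives the bound on $\|f\|_\infty$. By subadditivity if $m\le1$, and by Jensen's inequality if $m\ge1$,
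\begin{equation}\label{schur}
\Big(\sum_q\omega_q(\theta)^{1/\min(m,1)}|y_q|\Big)^m\le C\sum_q\omega_q(\theta)|y_q|^m .
\end{equation}
Integration gives $\|f_{j'}\|_m\le CQ^{-\gamma/2}\|y\|_m$, and hence the bound on $|f|_{r,m,t}$.

Finally, let $g=F_{j-1}+F_j+F_{j+1}$, with $F_{-1}=0$. Then $\beta_{jq}=\int g\varphi_{jq}$, and $g\varphi_{jq}$ has degree less than $Q$. So for every $\theta$
\[
\beta_{jq}=Q^{-1}\sum_{q'}g(x_{jq'}+\theta)\varphi_{jq}(x_{jq'}+\theta).
\]
Apply \eqref{schur} at the point $x_{jq}-\theta$, sum over $q$, and integrate in $\theta$. We get $\|\beta_j\|_m^m\le CQ^{1-m/2}\|g\|_m^m\le CQ^{1-m/2-mr}$, as claimed.
\end{proof}

\subsection{Ancillary results related to Theorem \ref{main}}
In this subsection we fix a round and write $Q=Q_j$. We use repeatedly that, for every vector $y$ and every $x\ge0$,
\begin{equation}\label{top}
\|y\|_{(p)}^2\le px+\sum_q(y_q^2-x)_+ .
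\end{equation}

\begin{lemma}\label{threshold}
If $\|U-\beta\|_{(p)}^2\le\frac14\pen(p)+\Theta$ for all $0\le p\le S$, then
\[
\|z^+-\beta\|^2\le4\min_{0\le p\le S}\{\sigma_p(\beta)^2+\pen(p)\}+16\Theta .
\]
\end{lemma}
\begin{proof}
Let $y$ retain the $p$ largest entries of $\beta$, and put $p^+=|z^+|_0$. By the definition of $z^+$,
\[
\|z^+-\beta\|^2+\pen(p^+)\le\|y-\beta\|^2+\pen(p)+2\langle U-\beta,z^+-y\rangle .
\]
The last term is at most
\[
\tfrac14\|z^+-y\|^2+4\|U-\beta\|_{(p^+)}^2+4\|U-\beta\|_{(p)}^2
\le\tfrac12\|z^+-\beta\|^2+\tfrac12\|y-\beta\|^2+\pen(p^+)+\pen(p)+8\Theta .
\]
Rearranging proves the claim.
\end{proof}

\begin{lemma}\label{median}
Let $j>J$, let $y\in\R^Q$ be fixed, and put $A_q=\med_\nu|(\Pi_{\Lambda_\nu}y-y)_q|$. Then $\E\|A\|_{(S)}^2\le20S\|y\|^2/M$.
\end{lemma}
\begin{proof}
Put $V=\|y\|^2/M$. The variable $(\Pi_\Lambda y)_q$ is the mean of $M$ draws without replacement from a population with mean $y_q$ and second moment at most $\|y\|^2$. Its variance is therefore at most $V$. By Chebyshev's inequality and independence, $\Pb(A_q>x\sqrt V)\le2^Hx^{-H}$ for $x\ge1$. Since $H\ge17$,
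\[
\E(A_q^2-16V)_+\le V\int_4^\infty2x(2/x)^H\,dx\le4V2^{-H}.
\]
By \eqref{sizes}, $Q2^{-H}\le S$. Now apply \eqref{top} with $x=16V$.
\end{proof}

\begin{lemma}\label{noise}
There is $\kappa=\kappa(s,b)$ with the following property. Let $F\le L$, let $\xi=\widehat\beta_j-\beta_j$, and let $\Lambda\subset I_j$ be a fixed set of cardinality $M$. Then
\[
\Xi_\Lambda=\max_{p\le Q}\Big(\|\Pi_\Lambda\xi\|_{(p)}^2-\kappa Lh^4\frac Q{Mn}\lambda(p)\Big)_+
\]
satisfies $\E\Xi_\Lambda\le C\varrho_n$.
\end{lemma}
\begin{proof}
In this proof the constants depend only on $s$ and $b$. Put $B=\Pi_\Lambda\xi$ and $V=LQ/(Mn)$. By \eqref{dft}, $\langle B,y\rangle=n^{-1}\sum_i(f_y(X_i)-\E f_y(X_i))$, where
\[
f_y(\theta)=\frac QM\operatorname{Re}\sum_{k\in\Lambda}\mu_j(k)\overline{(Wy)_k}\,e^{-\ii k\theta}.
\]
Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{fy}
\|f_y\|_2+M^{-1/2}\|f_y\|_\infty\le C\frac QM\Big(\sum_{k\in\Lambda}|(Wy)_k|^2\Big)^{1/2}.
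\end{equation}
For a coordinate vector $y$, the right side is $C\sqrt{Q/M}$. Since $M\le n$, Bernstein's inequality gives $\Pb(|B_q|>x\sqrt V)\le Ce^{-x/C}$, and hence
\begin{equation}\label{tail}
\E(B_q^2-x^2V)_+\le CVe^{-x/C},\qquad x\ge0 .
\end{equation}

Suppose first that $h^2\ge\log n$. Use \eqref{top} at the level $\kappa h^4V$, together with $\lambda(p)\ge p$ and \eqref{tail}. This gives $\E\Xi_\Lambda\le CQVn^{-\sqrt\kappa/C}$. Since $Q\le n^2$, this is at most $CL/n$ for $\kappa$ large.

Suppose now that $h^2<\log n$, so that $Q/M\le\exp(C\sqrt{\log n})$ by \eqref{sizes}. From \eqref{top} and \eqref{tail}, with $x$ a large multiple of $\log(e^2Q/p)$ in the latter, we get $\E\|B\|_{(p)}^2\le CV\lambda(p)$. The variable $\|B\|_{(p)}$ is the supremum of $|\langle B,y\rangle|$ over a countable dense set of unit vectors with $|y|_0\le p$. For these vectors, \eqref{fy} is at most $CQ/M$. By Talagrand's inequality and a union bound, for $x\ge1$ we have, with probability at least $1-Qe^{-x}$,
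\[
\|B\|_{(p)}\le C\sqrt{V\lambda(p)}+Cx\frac QM\sqrt{\frac Ln}\qquad\text{for all }p\le Q .
\]
For $\kappa$ large, integration in $x$ gives $\E\Xi_\Lambda\le CL(Q/M)^2(\log n)^2/n$, which proves the claim.
\end{proof}

\subsection{Ancillary results related to Theorem \ref{lower}}
For $u\in\R^d$ let $P_u=\langle u,\Phi\rangle$. Then $\|P_u\|_2=\|u\|$, $\|P_u\|_\infty\le\sqrt d\,\|u\|$ and $\|P_u\|_4\le d^{1/4}\|u\|$. In the next two lemmas all constants are absolute. In particular, they do not depend on the size or on the arithmetic structure of the frequencies.

\begin{lemma}\label{cramer}
Let $G\ge1/4$ be a density, and let $\chi(u)=\int e^{\ii P_u}G$. Then
\[
1-|\chi(u)|^2\ge\tfrac1{64}\min(\|u\|^2,1/d).
\]
\end{lemma}
\begin{proof}
Let $\Delta_x=P_u(\cdot+x)-P_u$. The function $x\mapsto\|\Delta_x\|_2^2$ is continuous, vanishes at $0$ and has mean $2\|u\|^2$. It therefore takes the value $\min(\|u\|^2,1/d)$ at some $x$. As $\Delta_x$ is again of the form $P_{u'}$, we then have $\|\Delta_x\|_\infty\le1$. Hence
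\[
1-|\chi(u)|^2=\int|e^{\ii P_u}-\chi(u)|^2G\ge\tfrac14\|e^{\ii P_u}-\chi(u)\|_2^2
\ge\tfrac1{16}\|e^{\ii\Delta_x}-1\|_2^2\ge\tfrac1{64}\|\Delta_x\|_2^2,
\]
where the second inequality uses rotation invariance and the triangle inequality.
\end{proof}

\begin{lemma}\label{density}
Let $n$ be large and $d^2\le4n/\log n$. There is an event $\mathcal G$, defined only in terms of $\Omega$ and the sample, with the following property. Suppose that the sample has a density $G$ with $1/4\le G\le2$ and $\eta=\sqrt d\,\|G-1\|_2\le1/4$. Then $\Pb(\mathcal G^c)\le1/n$, and the measure $\Pb(\mathcal G,\ \sum_i\Phi(X_i)\in\cdot\,)$ has a continuous density bounded by
\[
(1+C\eta+C/\log n)(2\pi n)^{-d/2}.
\]
\end{lemma}
\begin{proof}
Let $n_0=\lceil256\,d\log n\rceil$. Split the sample into $\lfloor n/n_0\rfloor$ groups of sizes $n_l\in[n_0,2n_0]$. Let $\Gamma_l$ be the sum of $\Phi(X_i)\Phi(X_i)^\top$ over group $l$. Put $\mathcal G_l=\{\Gamma_l\ge n_lI/8\}$ and $\mathcal G=\bigcap_l\mathcal G_l$. The matrix Chernoff bound gives
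\[
\Pb(\mathcal G_l^c)\le de^{-n_l/(32d)}\le e^{-n_l/(64d)}\le n^{-4},
\]
which proves the first claim. Let $\pi_l$ be the law of the sum of $\Phi(X_i)$ over group $l$, restricted to $\mathcal G_l$ and not renormalized. Then
\begin{equation}\label{pihat}
|\widehat\pi_l|\le|\chi|^{n_l}+e^{-n_l/(64d)}.
\end{equation}
The measure in the statement is the convolution of the $\pi_l$. By Fourier inversion, it suffices to bound $(2\pi)^{-d}\int_{\R^d}\prod_l|\widehat\pi_l|$.

\emph{Step 1: each $\pi_l$ has a bounded density.} A group has at most $K=(2en_0/d)^d\le(C\log n)^d$ subsets of size $d$. On $\mathcal G_l$, the Cauchy--Binet formula shows that one of them, say $A$, satisfies
\[
|\det(\Phi(X_i))_{i\in A}|\ge\Delta:=(n_0/8)^{d/2}K^{-1/2}.
\]
Consider the map $(\theta_1,\dots,\theta_d)\mapsto\sum_i\Phi(\theta_i)$. Since $\Phi'$ is the image of $\Phi$ under a fixed matrix of determinant $\prod_{k\in\Omega}k^2$, its Jacobian is $\det(\Phi(\theta_i))_i\prod_{k\in\Omega}k^2$. In the $2d$ unknowns $(\cos\theta_i,\sin\theta_i)$, a fibre of the map is defined by $d$ quadratic equations and by two equations of degree $k$ for each $k\in\Omega$. By B\'ezout's theorem, the fibre has at most $2^d\prod_{k\in\Omega}k^2$ points at which the Jacobian is nonzero.

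The two products of frequencies cancel in the area formula. Each $X_i$ has Lebesgue density at most $1/\pi$. Hence, on the event that the determinant is at least $\Delta$ in absolute value, $\sum_{i\in A}\Phi(X_i)$ has density at most $(2/\pi)^d/\Delta$. Adding the other independent terms of the group preserves this bound. Summing over $A$, we obtain
\[
\|\pi_l\|_\infty\le K/\Delta\le(C\log n)^{2d}n_0^{-d/2}.
\]

\emph{Step 2: the region $\|u\|>c_0/\sqrt d$.} The constant $c_0\le128^{-1/2}$ is fixed in Step 3. Let $p=\lfloor n/(2n_0)\rfloor$, which is at least $2$ for large $n$. By H\"older's inequality, \eqref{hy} and Step 1,
\[
(2\pi)^{-d}\int_{\R^d}\prod_{l\le p}|\widehat\pi_l|\le(C\log n)^{2d}(2\pi n)^{-d/2}.
\]
In this region, Lemma \ref{cramer} and \eqref{pihat} give $|\widehat\pi_l|\le e^{-cn_0/d}$ for large $n$. There are at least $p$ further factors, and their product is at most $e^{-cn/d}\le n^{-cd/4}$. The region thus contributes at most $n^{-c}(2\pi n)^{-d/2}$.

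\emph{Step 3: the region $\|u\|\le c_0/\sqrt d$.} Put $Y=\|P_u\|_4$. For independent $X,X'$ with density $G$,
\[
|\chi(u)|^2=\E\cos(P_u(X)-P_u(X'))\le1-u^\top\Sigma_Gu+2C_1Y^4,
\]
with $C_1$ absolute. By \eqref{cov}, $\frac12u^\top\Sigma_Gu\le\|u\|^2\le1/(128d)$. So \eqref{pihat} gives
\[
|\widehat\pi_l(u)|\le(1+n^{-2})\exp\big(-\tfrac{n_l}2u^\top\Sigma_Gu+C_1n_lY^4\big).
\]
The contribution of the region is therefore at most
\begin{equation}\label{inner}
(1+n^{-2})^n(2\pi n)^{-d/2}(\det\Sigma_G)^{-1/2}\,\E\big[e^{C_1nY^4};\ \|u\|\le c_0/\sqrt d\,\big],
\end{equation}
where now $u\sim\mathcal N(0,(n\Sigma_G)^{-1})$.

Since $\Sigma_G\ge I/2$, we have $\E Y^4\le12d^2/n^2$. Moreover $Y$ is a $2d^{1/4}n^{-1/2}$-Lipschitz function of a standard Gaussian vector. By \eqref{gauss}, there is a variable $\zeta\ge0$ with $\Pb(\zeta>x)\le e^{-x^2/2}$ and
\[
Y\le4n^{-1/2}\max(d^{1/2},d^{1/4}\zeta).
\]
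On the region we also have $Y^2\le c_0^2/\sqrt d$. Hence both
\[
nY^4\le256\,\frac{d^2}n(1+\zeta^4)\qquad\text{and}\qquad nY^4\le256\,\frac{d^2}n+16c_0^2\zeta^2 .
\]
Choose $c_0$ so that $16C_1c_0^2\le1/4$. Since $e^x\le1+xe^x$, the expectation in \eqref{inner} is at most
\[
1+C\frac{d^2}n\,\E\big[(1+\zeta^4)e^{\zeta^2/4}\big]\le1+\frac C{\log n}.
\]
Together with \eqref{cov} and Step 2, this proves the lemma.
\end{proof}

The last lemma adapts Szemer\'edi's cube lemma \cite{sz}. It provides an obstruction of the kind found in \cite{siegel} for the noiseless problem, and we claim no novelty for it.

\begin{lemma}\label{cube}
Let $N\ge64$, and let $E\subset\{1,\dots,2N\}$ have at least $N$ elements. There are an integer $p$ with $2^p\asymp\log N$ and a trigonometric polynomial $g$ with spectrum in $E$ such that
\[
\|g\|_2=2^{p/2},\qquad\|g\|_\infty\le2^p,\qquad\|g\|_1\le2^{p/2}(23/24)^p .
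\]
\end{lemma}
\begin{proof}
Let $p$ be the largest integer with $8^{2^p}\le\sqrt N$. We choose positive integers $k_1,\dots,k_p$ that satisfy no nontrivial relation $\sum_ic_ik_i=0$ with integers $|c_i|\le2$. We also require that the sets $E_0=E$ and $E_l=E_{l-1}\cap(E_{l-1}-k_l)$ satisfy $|E_l|\ge8N\cdot8^{-2^l}$.

Suppose that $k_1,\dots,k_l$ have been chosen, with $l<p$. At most $2\cdot5^l$ values are excluded for $k_{l+1}$, and $|E_l|\ge8\sqrt N\ge10\cdot5^l$. We have
\[
\sum_{k=1}^{2N}|E_l\cap(E_l-k)|=\tfrac12|E_l|(|E_l|-1),
\]
and each term is at most $|E_l|$. The admissible values of $k$ therefore contribute at least $|E_l|^2/4$. One of them gives $|E_{l+1}|\ge|E_l|^2/(8N)$, which completes the induction.

Take $k_0\in E_p$ and $g=e^{\ii k_0\theta}\prod_{l\le p}(1+e^{\ii k_l\theta})$. This is a sum of $2^p$ distinct exponentials with frequencies in $E$, which gives the first two claims. For $|y|\le1$,
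\[
1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\ge\frac{y^2}{12}.
\]
Hence $|1+e^{\ii x}|\le\sqrt2\,\omega(x)$, where $\omega(x)=1+\frac12\cos x-\frac1{12}\cos^2x$ has degree $2$ and mean $23/24$. The absence of relations gives $\int\prod_l\omega(k_l\theta)=(23/24)^p$, and the last claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abk} B. Adcock, S. Brugiapaglia, M. King-Roskamp, Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing, \emph{Found. Comput. Math.} 22 (2022).
\bibitem{bkmp} P. Baldi, G. Kerkyacharian, D. Marinucci, D. Picard, Adaptive density estimation for directional data using needlets, \emph{Ann. Statist.} 37 (2009).
\bibitem{beckner} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{birge} L. Birg\'e, Model selection for density estimation with $L_2$-loss, \emph{Probab. Theory Related Fields} 158 (2014).
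\bibitem{bm} L. Birg\'e, P. Massart, From model selection to adaptive estimation, in \emph{Festschrift for Lucien Le Cam}, Springer (1997).
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).
\bibitem{daniels} H. E. Daniels, Saddlepoint approximations in statistics, \emph{Ann. Math. Statist.} 25 (1954).
\bibitem{djkp} D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, \emph{Ann. Statist.} 24 (1996).
\bibitem{dur} C. Durastanti, Adaptive density estimation on the circle by nearly-tight frames, arXiv:1504.00595 (2015).
\bibitem{fisher} N. I. Fisher, \emph{Statistical Analysis of Circular Data}, Cambridge University Press (1993).
\bibitem{fj} M. Frazier, B. Jawerth, Decomposition of Besov spaces, \emph{Indiana Univ. Math. J.} 34 (1985).
\bibitem{gm} D. Geller, A. Mayeli, Nearly tight frames and space-frequency analysis on compact manifolds, \emph{Math. Z.} 263 (2009).
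\bibitem{gbkt} R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin, Compressive statistical learning with random feature moments, \emph{Math. Stat. Learn.} 3 (2021).
\bibitem{ik} P. Indyk, M. Kapralov, Sample-optimal Fourier sampling in any constant dimension, \emph{Proc. FOCS} (2014).
\bibitem{kw} F. Krahmer, R. Ward, Stable and robust sampling strategies for compressive imaging, \emph{IEEE Trans. Image Process.} 23 (2014).
\bibitem{nsw} V. Nakos, Z. Song, Z. Wang, (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless, \emph{Proc. FOCS} (2019).
\bibitem{sart} M. Sart, Minimax bounds for Besov classes in density estimation, \emph{Electron. J. Stat.} 15 (2021).
\bibitem{siegel} J. W. Siegel, Nearly optimal bounds on the Fourier sampling numbers of Besov spaces, arXiv preprint (2025).
\bibitem{sz} E. Szemer\'edi, On sets of integers containing no four elements in arithmetic progression, \emph{Acta Math. Acad. Sci. Hungar.} 20 (1969).
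\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estim
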